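# ERRORS-IN-VARIABLES REGRESSION: NORMAL LIMITS FOR ANY KNOWN ERROR LAW, AND SHARP INTERVALS FOR NORMAL ERRORS AND LIGHT-TAILED DESIGNS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study inference on a regression function at a point $x$ when the covariate carries an additive error of known distribution. The second derivative of the regression function is bounded by $L$, and the response satisfies conditional moment bounds. A deconvolution estimator with a data-selected kernel is shown to be asymptotically normal about its bias, with no condition on the distribution of the error or of the covariate. Given bounds on the derivatives, it yields a confidence interval that is asymptotically honest over all designs.

For normal errors, and light-tailed designs whose density is continuous and positive at $x$, we give matching upper and lower bounds on the length in terms of the Christoffel function of the design. If, in addition, the design is supported on an unknown interval $[a,b]$ and has an almost everywhere positive density there, the half-length is at most
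$$(1+o_P(1))\,\frac{\pi^2L}{2}(x-a)(b-x)\Big(\frac{\log\log n}{\log n}\Big)^2,$$
and no honest interval of level above one half can guarantee a smaller constant. For these designs no error distribution increases the constant by more than a factor of four, and this factor is attained.

---

*Abbreviated title.* Sharp intervals under measurement error

*AMS 2020 subject classification.* Primary 62G15. Secondary 62G08, 62G20, 42C05.

*Key words and phrases.* Asymptotic normality; Christoffel function; Deconvolution; Errors-in-variables; Honest confidence interval; Quadrature.

## 1 Introduction

Dose, exposure and dietary intake are seldom recorded exactly. A regression on the recorded value can differ greatly from the regression on the true one. Correcting for the error is possible but costs precision, so it matters how short a valid confidence interval can be.

Formally, we observe $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$, where $X=X^\circ+\varepsilon$. The error $\varepsilon$ is independent of $(X^\circ,Y)$ and has a known distribution, with characteristic function $\phi_\varepsilon$. The distribution $\mu$ of $X^\circ$, called the design, is unknown. The target is $m(x)=E(Y|X^\circ=x)$ at a fixed point $x$.

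Fan, Truong and Wang (1990) studied the asymptotic normality of the deconvoluting kernel estimator, and derived confidence intervals from it. Their Theorems 1 and 2 require a differentiable design density and a nonvanishing $\phi_\varepsilon$ that either has a regular polynomial tail or is normal. In the normal case, their bound (6.11) shows that the interval is no shorter than $(\log n)^{-1/2+o(1)}$.

Limit theorems were later given by Fan and Masry (1992) for dependent data and by Delaigle, Fan and Carroll (2009) for local polynomials. Intervals and bands were developed by Delaigle, Hall and Jamshidi (2015), Kato and Sasaki (2019), and Guha Niyogi and Dey (2026). The benchmark for this literature is the minimax rate of Fan and Truong (1993), which is $1/\log n$ for normal errors and two derivatives. That rate is a worst case over designs. It does not say what is possible at a given design.

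We keep the ratio form of the deconvolution estimator but select the whole kernel, rather than a bandwidth, from half of the covariates. Under smoothness and moment conditions (Conditions 1 and 2 below), we prove the following.

- The studentized estimator is asymptotically normal about its bias for every error distribution and every design. The bias can be bounded from the data, and the resulting interval is asymptotically honest over all designs.
- For ordinary smooth and super smooth errors, the interval attains the rates of Fan and Truong. Only upper and lower bounds on densities are needed, and no smoothness of the design.
- For normal and some other analytic errors, and for light-tailed designs with a density continuous and positive at $x$, the length has matching upper and lower bounds. For designs with a positive density on an interval they give an exact optimal constant. The procedure uses no knowledge of the support or the tails.

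Several ingredients come from earlier work. Weights that are unbiased for a kernel times a power of the covariate are due to Delaigle, Fan and Carroll (2009). Guha Niyogi and Dey (2026) also use nonnegative band-limited kernels. Intervals that include a bias bound follow Donoho (1994) and Armstrong and Kolesár (2018). The closest methods are those of Eckles, Ignatiadis, Wager and Wu (2020) and Ignatiadis and Wager (2022), who combine optimized weights with a Kolmogorov–Smirnov band in latent variable models. Meister (2007) showed that bounded support or rapid decay improves the rate in density deconvolution. Our lower bound combines the testing argument of Low (1997) with moment matching by quadrature, as in Wu and Yang (2020). The constant rests on the universality theorem of Eichinger, Lukić and Simanek (2026).

Section 2 constructs the estimator. Section 3 states the results, and Section 4 discusses their limits. Proofs are collected in Section 5.

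## 2 Methods

### 2.1 Deconvolution Weights

Write $\|\ell\|_V=\int|\ell'|$. A *weight triple* $\ell=(\ell_0,\ell_1,\ell_2)$ consists of absolutely continuous functions that vanish at $\pm\infty$, have $\|\ell_j\|_V<\infty$, and satisfy
$$E\ell_j(u+\varepsilon)=(u-x)^jg(u),\qquad u\in\mathbb R,\quad j=0,1,2, \tag{2.1}$$
for some function $g\ge0$, the *kernel* of the triple.

Triples can be built as follows. Let $\|\kappa\|$ be the total variation of a finite signed measure $\kappa$, and put
$$\Lambda(T)=\inf\Big\{\|\kappa\|:\ \phi_\varepsilon(t)\int e^{ity}\kappa(dy)=1\ \text{ for }|t|\le T\Big\}\in[1,\infty]. \tag{2.2}$$
Suppose $\Lambda(T)<\infty$, and take such a $\kappa$ with $\|\kappa\|\le2\Lambda(T)$. Let $g\ge0$ be continuous, with $(1+u^2)g(u)$ integrable and Fourier transform supported in $[-T,T]$. Set
$$g_j(u)=(u-x)^jg(u),\qquad \ell_j(w)=\int g_j(w+y)\,\kappa(dy). \tag{2.3}$$
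Fourier inversion gives (2.1). Bernstein's inequality $\|g_j'\|_1\le T\|g_j\|_1$ and Young's inequality give
$$\|\ell_j\|_V\le2\Lambda(T)\,T\,\|g_j\|_1,\qquad \|\ell_0\|_2\le2\Lambda(T)\|g\|_2. \tag{2.4}$$
When $g$ is a rescaled fixed kernel, $\ell_0$ is the usual deconvoluting kernel.

**Lemma 1.** *Let $\beta>0$ and $T\ge1$.*

(a) *For every error distribution, $\Lambda(t_0)<\infty$ for some $t_0>0$.*

(b) *If $\phi_\varepsilon$ is Lipschitz, $|\phi_\varepsilon(t)|\ge c(1+|t|)^{-\beta}$ and $|\phi_\varepsilon'(t)|\le C(1+|t|)^{-\beta-1}$, then $\Lambda(T)\le C'T^\beta$.*

(c) *If $\phi_\varepsilon$ is Lipschitz and $|\phi_\varepsilon(t)|\ge c\exp(-C|t|^\beta)$, then $\Lambda(T)\le\exp(C'T^\beta)$.*

### 2.2 Choice of the Kernel

Fix a level $1-\alpha$, and let $z$ be the $(1-\alpha/2)$-quantile of $N(0,1)$. The constants $L$, $B$ and $M$ below bound $|m''|$, $|m'(x)|$ and the conditional moments of $Y$; see Section 3.

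Take $n$ even, and put
$$\langle h\rangle=\frac2n\sum_{i\le n/2}h(X_i),\qquad \delta_n=\sqrt{\frac{\log n}{n}}.$$
Call a triple *eligible* if
$$\|\ell_0\|_V<\frac{\sqrt n}{\log n}\langle\ell_0\rangle. \tag{2.5}$$
For such a triple, let $e(\ell)=\langle\ell_0\rangle-\delta_n\|\ell_0\|_V$, which is positive for $n\ge4$. Define
$$\hat b(\ell)=\frac{B\big(|\langle\ell_1\rangle|+\delta_n\|\ell_1\|_V\big)+\frac L2\big(|\langle\ell_2\rangle|+\delta_n\|\ell_2\|_V\big)}{e(\ell)},\qquad
\hat s(\ell)=\frac{\big(\langle\ell_0^2\rangle+\delta_n\|\ell_0\|_V^2\big)^{1/2}}{\sqrt n\,e(\ell)}.$$

Choose an eligible triple $\hat\ell$, with kernel $\hat g$, that minimizes $\hat b+3Mz\hat s$ to within $1/n$. The triples form a separable metric space under $\|\cdot\|_V$, the eligible ones form an open set, and the criterion is continuous on that set. The choice can therefore be made measurably, from a fixed countable dense set.

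The estimator and its standard error use the other half of the sample:
$$\hat m_n(x)=\frac{\sum_{i>n/2}Y_i\hat\ell_0(X_i)}{\sum_{i>n/2}\hat\ell_0(X_i)},\qquad
\hat\sigma_n(x)=\frac{\big\{\sum_{i>n/2}(Y_i-\hat m_n(x))^2\hat\ell_0^2(X_i)\big\}^{1/2}}{\big|\sum_{i>n/2}\hat\ell_0(X_i)\big|}. \tag{2.6}$$
The residuals are taken about $\hat m_n(x)$ because $m(X^\circ)-m(x)$ contributes to the variance, as in Fan and Masry (1992). The interval is
$$\hat m_n(x)\pm H_n,\qquad H_n=\hat b(\hat\ell)+z\hat\sigma_n(x). \tag{2.7}$$
If no triple is eligible, or if the denominator in (2.6) vanishes, the interval is the whole line.

### 2.3 Examples

Let $\rho\ge1$. Every error distribution is called *$1$-invertible*. For $\rho>1$, it is called *$\rho$-invertible* if $\Lambda(T)\le\exp(CT^{\rho/(\rho-1)})$ for $T\ge1$. It is called *$\rho$-analytic* if it has a positive density $f_\varepsilon$ that extends to an entire function satisfying
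$$\int\frac{\sup_{y\in\mathbb C,\,|y|\le r}|f_\varepsilon(w+y)|^2}{\inf_{-1\le u\le1}f_\varepsilon(w+u)}\,dw\le\exp(Cr^\rho),\qquad r\ge1. \tag{2.8}$$
Invertibility is used for upper bounds, and analyticity for lower bounds.

**Example 2.1: Normal Errors.** Let $\varepsilon\sim N(0,\sigma_0^2)$. For complex $y$ with $|y|\le r$,
$$\big|\log|f_\varepsilon(w+y)/f_\varepsilon(w)|\big|\le(r|w|+r^2/2)/\sigma_0^2.$$
Hence (2.8) holds with $\rho=2$. By Lemma 1(c), the distribution is also $2$-invertible.

**Example 2.2: Stable Errors.** Let $\phi_\varepsilon(t)=\exp(-|t|^\beta)$ with $1<\beta<2$, and let $\rho=\beta/(\beta-1)$. Lemma 1(c) gives $\rho$-invertibility. Integrate twice by parts in the inversion formula and use $r|t|\le|t|^\beta/2+Cr^\rho$. This gives $|f_\varepsilon(w+y)|\le\exp(Cr^\rho)/(1+w^2)$ for $|y|\le r$. Since the stable density is at least $c(1+|w|)^{-1-\beta}$, (2.8) holds.

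**Example 2.3: Band-Limited Errors.** Let $\phi_\varepsilon(t)=(1-|t|)_+^2$, so that the usual deconvoluting kernel does not exist for small bandwidths. Here $f_\varepsilon(w)=2(w-\sin w)/(\pi w^3)\ge c/(1+w^2)$. The same integration by parts gives (2.8) with $\rho=1$.

## 3 Confidence Intervals

Fix $L,B>0$, $0<v<1\le M$ and $0<\gamma\le1$.

**CONDITIONS**

1. The function $m$ is differentiable on $\mathbb R$, $m'$ is Lipschitz with constant $L$, and $|m'(x)|\le B$.

2. Almost surely, $\mathrm{var}(Y|X^\circ)\ge v$ and $E(|Y|^{2+\gamma}|X^\circ)\le M^{2+\gamma}$.

3. Near $x$, the design has a density $f$, which is continuous and positive at $x$.

4. The design has tail index $\tau\in(1,\infty]$. For $\tau=\infty$ this means that its support is bounded. For $\tau<\infty$ it means that, outside a bounded set, it has a density of the form $\exp(-|u|^{\tau+o(1)})$ as $|u|\to\infty$.

Let $\mathcal P$ be the class of distributions of $(X^\circ,Y)$, each taken with a version $m$ of its regression function, that satisfy Conditions 1 and 2. Conditions 3 and 4 are not part of this definition. A sequence of intervals $I_n$ is *honest* if
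$$\liminf_n\ \inf_{P\in\mathcal P}P(m(x)\in I_n)\ge1-\alpha.$$

The bias of the estimator (2.6) is
$$b_n(x)=\int[m(u)-m(x)]\,\hat g(u)\,\mu(du)\Big/\int\hat g\,d\mu .$$

**Theorem 1.** *Under Conditions 1 and 2, for every error distribution and every design,*
$$\frac{\hat m_n(x)-m(x)-b_n(x)}{\hat\sigma_n(x)}\longrightarrow N(0,1), \tag{3.1}$$
*and $P\{|b_n(x)|\le\hat b(\hat\ell)\}\to1$.*

**Corollary 1.** *For every error distribution, the interval (2.7) is honest.*

If $L$ and $B$ are unknown, both may be replaced by a sequence $L_n\to\infty$. Asymptotic coverage then holds at each fixed distribution, and the upper bounds below are multiplied by $O(L_n)$. The value of $M$ used in the criterion does not affect coverage.

We turn to the length of the interval, beginning with a bound that covers the classical cases.

**Theorem 2.** *Assume Conditions 1 and 2. Suppose that $X$ has a bounded density, and that near $x$ the design has a density lying between two positive constants. If $T=T_n\to\infty$ and $T\Lambda(T)=o(\sqrt n/\log n)$, then*
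$$H_n=O_P\Big(T^{-2}+\Lambda(T)\sqrt{(T+\log n)/n}\Big).$$

Under the assumptions of Lemma 1(b), the choice $T=n^{1/(2\beta+5)}$ gives $H_n=O_P(n^{-2/(2\beta+5)})$. Under those of Lemma 1(c), a small multiple of $(\log n)^{1/\beta}$ gives $H_n=O_P((\log n)^{-2/\beta})$. These are the rates of Fan and Truong (1993). The number $T$ appears only in the analysis, and the user does not choose it.

For light-tailed designs more can be said. Let $p_0,p_1,\ldots$ be the orthonormal polynomials of $\mu$. For $\tau>\rho$, put
$$D_k=\Big\{f(x)\sum_{j<k}p_j^2(x)\Big\}^{-1},\qquad \lambda=\frac1\rho-\frac1\tau,\qquad k_n=\frac{\log n}{4\lambda\log\log n}. \tag{3.2}$$
Thus $D_k$ is the Christoffel function of the design divided by its density. It is nonincreasing in $k$, and Lemma 3 below shows that $c/k\le D_k\le k^{1/\tau-1+o(1)}$.

**Theorem 3.** *Assume Conditions 1–4, and let the error be $\rho$-invertible with $\rho<\tau$. For every $\zeta\in(0,1)$,*
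$$P\Big\{H_n\le(1+\zeta)\frac L8D^2_{\lfloor(1-\zeta)k_n\rfloor}\Big\}\to1, \tag{3.3}$$
*uniformly over the members of $\mathcal P$ with design $\mu$. With $\rho=1$, this applies to every error distribution.*

For the converse, let $P_0\in\mathcal P$ have design $\mu$, with $m=0$ and $Y$ a random sign independent of $X^\circ$.

**Theorem 4.** *Let the error be $\rho$-analytic and let $\alpha<1/2$.*

(a) *Assume Conditions 3 and 4 with $\tau>\rho$. The half-length $H_n'$ of any honest interval satisfies, for every $\zeta\in(0,1)$,*
$$\liminf_nP_0\Big\{H_n'\ge(1-\zeta)\frac L8D^2_{\lceil(1+\zeta)k_n\rceil}\Big\}\ge1-2\alpha. \tag{3.4}$$
*This remains true if honesty is required only over designs with a smooth, everywhere positive density.*

(b) *Suppose that near $x$ the design has a positive, twice continuously differentiable density. Then there is a $c>0$ such that*
$$\liminf_nP_0\{H_n'\ge c(\log\log n/\log n)^2\}\ge1-2\alpha,$$
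*even if $\mu$ is known and honesty is required only at that design.*

The bounds (3.3) and (3.4) differ only through the arbitrarily small $\zeta$. To make them explicit, suppose that $\mu$ has support $[a,b]$ and an almost everywhere positive density there, and that Condition 3 holds at $x\in(a,b)$. Then
$$kD_k\to\pi\sqrt{(x-a)(b-x)}.$$
See Máté, Nevai and Totik (1991), and Theorem 2.1 of Lubinsky (2009) for this pointwise form. Substituting in Theorems 3 and 4(a) and letting $\zeta\to0$ gives the following.

**Corollary 2.** *For such a design, assume Conditions 1 and 2, and put*
$$H_n^*=\frac{2\pi^2L}{\rho^2}(x-a)(b-x)\Big(\frac{\log\log n}{\log n}\Big)^2.$$
*If the error is $\rho$-invertible, then $H_n\le(1+o_P(1))H_n^*$. If it is $\rho$-analytic and $\alpha<1/2$, then every honest interval satisfies $\liminf_nP_0\{H_n'\ge(1-\zeta)H_n^*\}\ge1-2\alpha$ for all $\zeta>0$.*

**Example 2.1: Normal Errors (cont'd).** Take the uniform design on $(0,1)$ used in the simulations of Fan, Truong and Wang (1990). The optimal half-length is
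$$\frac{\pi^2L}{2}\,x(1-x)\Big(\frac{\log\log n}{\log n}\Big)^2.$$
To first order it does not depend on $\sigma_0$, and hence not on the reliability ratio.

For a design density proportional to $\exp(-|u|^\tau)$ with $\tau>2$, one has $D_k\asymp k^{1/\tau-1}$ (Levin and Lubinsky, 1992). The optimal order is then $(\log\log n/\log n)^{2-2/\tau}$. In both cases the interval (2.7) has length of smaller order than $1/\log n$.

**Example 2.3: Band-Limited Errors (cont'd).** With $\rho=1$, Corollary 2 gives an upper bound for every error distribution, equal to four times the optimal half-length for normal errors. The present distribution is $1$-analytic, so the factor four cannot be reduced.

## 4 Conclusions

With a kernel selected from the data, asymptotic normality and honest coverage need no assumption on the design or on the known error distribution. For the errors of Section 2.3 and light-tailed designs, the best length is determined by the spacing of quadrature nodes near $x$. The data cannot distinguish the design from a discrete one whose atoms are about $D_{k_n}$ apart. The quantity $LD_{k_n}^2/8$ is the error of linear interpolation midway between two such atoms.

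The results have limits. They concern one point and a data-selected kernel, and the coverage may exceed the nominal level. The lower bounds are proved at a flat regression function, so they do not exclude shorter intervals at special curves. We have not found the constant for ordinary smooth errors or for designs with $\tau\le\rho$. The first-order asymptotics may set in slowly, and we have not studied the numerical minimization in Section 2.2.

## 5 Appendix—proofs

Take $x=0$ throughout. The letters $c$ and $C$ denote positive constants that do not depend on $n$, $T$ or the degrees of the polynomials involved. Let $K$ be the probability density proportional to $\{\sin(u/6)/u\}^6$. Its Fourier transform is supported in $[-1,1]$.

### 5.1 Proof of Lemma 1

Let $\chi$ be the trapezoidal function equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. It is the Fourier transform of an integrable function $\psi$.

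Part (a) is Wiener's local inversion argument. Let $\nu$ be the distribution of $\varepsilon$, and let $\psi_t(u)=t\psi(tu)$. By dominated convergence,
$$\|\psi_t-\psi_t*\nu\|_1\le\int\|\psi-\psi(\cdot-ty)\|_1\,\nu(dy)\to0\qquad(t\to0).$$
For small $t$, the series $\kappa=\sum_{j\ge0}(\psi_t-\psi_t*\nu)^{*j}$ therefore converges in total variation. Its transform equals $1/\phi_\varepsilon$ on $[-t,t]$.

For (b) and (c) we use Carlson's inequality: the inverse Fourier transform of $F$ has $L^1$ norm at most $C(\|F\|_2\|F'\|_2)^{1/2}$. Taking $F(t)=\chi(t/T)/\phi_\varepsilon(t)$ gives (c).

For (b), choose $J$ with $T\le2^J<2T$, and write
$$\chi(t/2^J)=\chi(t)+\sum_{j=1}^J\{\chi(t/2^j)-\chi(t/2^{j-1})\}.$$
After division by $\phi_\varepsilon$, the $j$th term has $L^2$ norm $O(2^{j(\beta+1/2)})$, and its derivative has $L^2$ norm $O(2^{j(\beta-1/2)})$. It contributes $O(2^{j\beta})$ to $\|\kappa\|$, and the sum is $O(T^\beta)$. ∎

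### 5.2 Proofs of Theorem 1 and Corollary 1

Let $\mathcal A_n$ be the event that the empirical distribution function of $X_1,\ldots,X_{n/2}$ is uniformly within $\delta_n$ of the true one. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), $P(\mathcal A_n)\ge1-2/n$. We have $\sup|\ell_0|\le\|\ell_0\|_V/2$, and hence $\|\ell_0^2\|_V\le\|\ell_0\|_V^2$. On $\mathcal A_n$, integration by parts gives, for all triples at once,
$$|\langle\ell_j\rangle-E\ell_j(X)|\le\delta_n\|\ell_j\|_V,\qquad|\langle\ell_0^2\rangle-E\ell_0^2(X)|\le\delta_n\|\ell_0\|_V^2. \tag{5.1}$$

Condition on a first half-sample in $\mathcal A_n$ for which an eligible triple exists, and write $\ell=\hat\ell$. The estimates that follow are uniform over such half-samples and over $\mathcal P$.

By (5.1), $E\ell_0(X)\ge e(\ell)>0$. The procedure is invariant under positive scaling of $\ell$, so we may assume $E\ell_0(X)=\int\hat g\,d\mu=1$. Then (2.5) gives $\langle\ell_0\rangle\le2$ for large $n$. With $s^2=E\ell_0^2(X)$, it follows that
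$$1\le s\le\sup|\ell_0|\le\sqrt n/\log n. \tag{5.2}$$
Since $\hat g\ge0$, Taylor's formula, (2.1) and (5.1) give
$$|b_n(0)|\le B|E\ell_1(X)|+\tfrac L2E\ell_2(X)\le\hat b(\ell). \tag{5.3}$$

Put $\theta=m(0)+b_n(0)=\int m\hat g\,d\mu$ and $Z=(Y-\theta)\ell_0(X)$. Then $|\theta|\le M$. Conditioning on $(X^\circ,\varepsilon)$ yields
$$EZ=0,\qquad vs^2\le EZ^2\le4M^2s^2,\qquad E|Z|^{2+\gamma}\le Cs^2\sup|\ell_0|^\gamma.$$
By (5.2), the Lyapunov ratio satisfies
$$\frac{E|Z|^{2+\gamma}}{n^{\gamma/2}(EZ^2)^{1+\gamma/2}}\le C(\log n)^{-\gamma}. \tag{5.4}$$
Thus, with sums over $i>n/2$, $\sum Z_i/(nEZ^2/2)^{1/2}$ converges to $N(0,1)$. The inequality of von Bahr and Esseen (1965) gives
$$E\Big|\sum(Z_i^2-EZ^2)\Big|^{1+\gamma/2}\le CnE|Z|^{2+\gamma}.$$
Together with (5.4), this shows that $\sum Z_i^2=(1+o_P(1))\,nEZ^2/2$.

By (5.2) and Chebyshev's inequality, $(2/n)\sum\ell_0(X_i)=1+o_P(1)$ and $\hat m_n(0)-\theta=O_P(s/\sqrt n)=o_P(1)$. The triangle inequality now gives
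$$\Big|\Big\{\sum(Y_i-\hat m_n(0))^2\ell_0^2(X_i)\Big\}^{1/2}-\Big\{\sum Z_i^2\Big\}^{1/2}\Big|\le|\hat m_n(0)-\theta|\Big\{\sum\ell_0^2(X_i)\Big\}^{1/2}=o_P(\sqrt n\,s).$$
Hence
$$\hat\sigma_n(0)=(1+o_P(1))(2EZ^2/n)^{1/2}, \tag{5.5}$$
and (3.1) holds conditionally and uniformly. With (5.3) this proves Corollary 1, since the interval is the whole line when no triple is eligible.

For Theorem 1 it remains to find an eligible triple. Apply (2.3) to the strictly positive kernel $K(t_0u)+K(t_0u-1)$, with $t_0$ from Lemma 1(a). This fixed triple has $E\ell_0(X)>0$. By (5.1), it is eligible on $\mathcal A_n$ for all large $n$. ∎

### 5.3 Proof of Theorem 2

**Lemma 2.** *Let $\ell=\ell^{(n)}$ be nonrandom triples with $E\ell_0(X)=1$ and $\|\ell_0\|_V\le\sqrt n/(2\log n)$. With probability tending to one, uniformly over the members of $\mathcal P$ with the given design,*
$$H_n\le(1+o(1))\Big\{B|E\ell_1(X)|+\frac L2E\ell_2(X)\Big\}+C\delta_n\big(\|\ell_1\|_V+\|\ell_2\|_V\big)+C\Big\{\frac{E\ell_0^2(X)+\delta_n\|\ell_0\|_V^2}{n}\Big\}^{1/2}.$$

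*Proof.* On $\mathcal A_n$ and for large $n$, (5.1) shows that $\ell$ is eligible and that $e(\ell)\ge1-(\log n)^{-1/2}$. In the notation of Section 5.2, the selected triple has $\hat s(\hat\ell)\ge s/\sqrt n$. So (5.5) gives $\hat\sigma_n(0)\le3M\hat s(\hat\ell)$ with probability tending to one. Consequently
$$H_n\le\hat b(\hat\ell)+3Mz\hat s(\hat\ell)\le\hat b(\ell)+3Mz\hat s(\ell)+1/n.$$
Now apply (5.1). The term $1/n$ is absorbed because $E\ell_0^2(X)\ge1$. ∎

Let $g_y(u)=TK(Tu-y)$, and suppose that the design density lies in $[f_0,f_1]$ near $0$. Since $K(u)=O(u^{-6})$, we have, uniformly for $y$ in any bounded set,
$$\int g_y\,d\mu\ge f_0-o(1),\qquad\int|Tu-y|^jg_y\,d\mu\le f_1\int|u|^jK(u)\,du+o(1),\quad j=1,2.$$
For large $T$, the mean of $Tu$ under the normalized measure $g_y\mu$ is therefore within $C_1$ of $y$, where $C_1$ depends only on $f_1/f_0$. This mean is continuous in $y$, so it vanishes at some $|y|\le2C_1$.

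For this $y$, apply (2.3) to $g=g_y/\int g_y\,d\mu$. Then $E\ell_1(X)=0$ and $E\ell_2(X)\le CT^{-2}$. By (2.4) and the boundedness of the density of $X$,
$$\|\ell_j\|_V\le C\Lambda(T)T^{1-j},\qquad E\ell_0^2(X)\le C\Lambda^2(T)\,T.$$
Since $\delta_nT\le1$ for large $n$, Lemma 2 gives the result. ∎

### 5.4 Polynomial Estimates

Assume Conditions 3 and 4 with $\tau>\rho$. Let $Q_k(u,y)=\sum_{j<k}p_j(u)p_j(y)$ be the reproducing kernel of the polynomials of degree less than $k$ in $L^2(\mu)$.

We use Theorem 1.2 of Eichinger, Lukić and Simanek (2026) in the following form. Suppose that a probability measure $\mu$ is determined by its moments, and that $0$ is a Lebesgue point of $\mu$ with density $0<f(0)<\infty$. Then
$$\frac{Q_k(sD_k,tD_k)}{Q_k(0,0)}\to\frac{\sin\pi(s-t)}{\pi(s-t)},\quad\text{uniformly for bounded }s,t. \tag{5.6}$$
Our designs qualify, by Condition 3 and because they have finite exponential moments.

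Fix $\eta\in(0,\lambda)$, with $\eta<1/\tau$ if $\tau<\infty$. Define $\tau'$ by $1/\tau'=1/\tau+\eta$, and put $A_k=k^{1/\tau'}$. Put $R_k=k^{1/\tau-\eta}$ if $\tau<\infty$, and $R_k=1$ otherwise. Let $\mathrm{Ch}_j$ denote the $j$th Chebyshev polynomial.

**Lemma 3.** *For large $k$, every polynomial $G\ge0$ of degree at most $2k$ with $\int G\,d\mu=1$ satisfies*
$$G(u)\le C^k(1+|u|/R_k)^{2k},\qquad\int_{|u|>A_k}(1+u^2)G\,d\mu\le e^{-k}. \tag{5.7}$$
*Moreover, $c/k\le D_k\le CA_k/k$.*

*Proof.* Let $I=[R_k,2R_k]$ if $\tau<\infty$, and let $I$ be a small fixed interval about $0$ otherwise. For large $k$ the design density is at least $e^{-k}$ on $I$. Hence $G\le2e^k/|I|$ on a set $E\subset I$ with $|E|\ge|I|/2$. Remez's inequality (see Borwein and Erdélyi, 1995) gives
$$\sup_{I'}G\le(4|I'|/|E|)^{2k}\sup_EG$$
for every interval $I'\supset E$. Taking the smallest interval containing $I$ and $u$ proves the first bound.

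The second bound is trivial if $\tau=\infty$. Otherwise $k\le|u|^{\tau'}$ for $|u|>A_k$, and $\tau'<\tau$. For large $k$, the product of $(1+u^2)G(u)$ and the density is there at most
$$\exp\big(C|u|^{\tau'}\log|u|-|u|^{\tau+o(1)}\big)\le e^{-k}\exp(-|u|^{\tau'}).$$
Integration gives the bound.

Finally, $f(0)D_k$ is the minimum of $\int p^2d\mu$ over polynomials of degree less than $k$ with $|p(0)|=1$. Since $\mu$ dominates a multiple of Lebesgue measure near $0$, comparison with the Legendre polynomials gives $D_k\ge c/k$. For the upper bound, take $p(u)=A_k\mathrm{Ch}_j(u/A_k)/(ju)$, with $j\in\{k-1,k\}$ odd. Then $|p(0)|=1$, and $|p(u)|\le\min\{1,A_k/(j|u|)\}$ on $[-A_k,A_k]$. By (5.7) and the boundedness of $f$ near $0$,
$$\int p^2d\mu\le2\int_{|u|\le A_k}p^2d\mu\le CA_k/k.\qquad∎$$

### 5.5 Proof of Theorem 3

Let $k=\lfloor(1-\zeta)k_n\rfloor$ and $D=D_k$, and take $\eta\le\zeta\lambda/2$.

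*Step 1: a polynomial kernel.* We construct a polynomial $G\ge0$ of degree at most $2k$ with
$$\int G\,d\mu=1,\qquad\int uG\,d\mu=0,\qquad\int u^2G\,d\mu\le(1+o(1))D^2/4. \tag{5.8}$$
It is an analogue, for the measure $\mu$, of the classical kernels of Bohman and Korovkin.

For $|y|\le D$, put $\xi=y-D/2$. The limit in (5.6) changes sign at $s-t=1$. Hence $Q_k(\cdot,\xi)$ has a real zero $\xi'=y+D/2+o(D)$, uniformly in $y$. Let $q(u)=Q_k(u,\xi)/(u-\xi')$. The polynomial $(u-\xi)q(u)$ has degree less than $k$ and vanishes at $\xi$. By the reproducing property,
$$\int(u-\xi)(u-\xi')q^2(u)\,\mu(du)=\int Q_k(u,\xi)\,(u-\xi)q(u)\,\mu(du)=0.$$
Put $G_y=q^2/\int q^2d\mu$. The last identity says that the second moment of $G_y\mu$ about $(\xi+\xi')/2$ is $(\xi'-\xi)^2/4$. Therefore, uniformly in $y$,
$$\Big\{\int(u-y)^2G_y\,d\mu\Big\}^{1/2}\le D/2+o(D).$$

It follows that the mean of $G_y\mu$ is negative for $y=-D$ and positive for $y=D$. Among the points $y_i=iD/k$, $|i|\le k$, there are thus neighbours $y_i,y_{i+1}$ whose means are respectively nonpositive and positive. Some convex combination $G$ of $G_{y_i}$ and $G_{y_{i+1}}$ has mean zero. For this $G$,
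$$\int u^2G\,d\mu\le\int(u-y_i)^2G\,d\mu\le(D/2+o(D))^2,$$
which proves (5.8).

*Step 2: a band-limited version.* Let $T=k^{1-1/\rho}$ if $\rho>1$, and $T=t_0$ if $\rho=1$. In both cases $\Lambda(T)\le C^k$, and $\omega=T/(2k+6)$ satisfies $1/\omega\asymp k^{1/\rho}$.

Let $W$ be the probability density proportional to $\{\sin(\omega u)/(\omega u)\}^{2k+6}$. This power is at least $5/6$ when $|\omega u|\le(2k+6)^{-1/2}$, so the normalizing factor is at most $\omega\sqrt{2k+6}$. Hence $\int_{|u|>t}W\le(\omega t)^{-2k-5}$ for $t>0$.

Let $S$ be the convolution of $W$ with the indicator of $[-4/\omega,4/\omega]$. Then $0\le S\le1$, the transform of $S$ is supported in $[-T,T]$, and
$$1-S(u)\le4^{-k}\quad(|u|\le2/\omega),\qquad S(u)\le\Big(\frac2{\omega|u|}\Big)^{2k+5}\quad(|u|\ge8/\omega). \tag{5.9}$$

Put $g=GS\ge0$. Then $(1+u^2)g$ is integrable. The transform of $g$ is a combination of derivatives of the transform of $S$, so it is supported in $[-T,T]$. Since $1/\tau'<1/\rho$, we have $A_k\le2/\omega$ for large $k$. Thus (5.7)–(5.9) give
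$$\int g\,d\mu=1-O(e^{-k}),\qquad\int ug\,d\mu=O(e^{-k}),\qquad\int u^2g\,d\mu\le(1+o(1))D^2/4. \tag{5.10}$$

*Step 3: the cost of deconvolution.* Split the integral at $|u|=8/\omega$ and use (5.7) and (5.9). For $j=0,1,2$ this gives
$$\int|u|^jg(u)\,du\le C^k(\omega R_k)^{-2k}\omega^{-3}\le C^kk^{2k(\lambda+\eta)}.$$
Let $\ell$ be the triple (2.3) for $g/\int g\,d\mu$. By (2.4) and the definition of $k_n$,
$$\log\|\ell_j\|_V\le2k(\lambda+\eta)\log k+Ck\le\{(1-\zeta)(1+\zeta/2)+o(1)\}\frac{\log n}2.$$
Hence $\|\ell_j\|_V\le n^{1/2-\zeta/5}$ for large $n$, and Lemma 2 applies. Since $E\ell_0^2(X)\le\|\ell_0\|_V^2$, its last two terms are $O(n^{-\zeta/5}\sqrt{\log n})$. Both this quantity and $e^{-k}$ are $o(D^2)$, because $D\ge c/k$. By (5.10), $H_n\le(1+o(1))LD^2/8$ with probability tending to one. ∎

### 5.6 Proof of Theorem 4

Let $f_X$ be the density of $X$ under $P_0$. Suppose that a signed measure $\sigma$ has finite absolute moments, and that its moments of order less than $N$ vanish. We claim that
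$$\Big\{\int\frac{(\sigma*f_\varepsilon)^2}{f_X}\Big\}^{1/2}\le\sum_{j\ge N}C^jj^{-j/\rho}\int|u|^j\,d|\sigma|. \tag{5.11}$$
Indeed, $f_X(w)\ge\mu([-1,1])\inf_{|u|\le1}f_\varepsilon(w+u)$. Cauchy's estimate with radius $j^{1/\rho}$, together with (2.8), shows that $f_\varepsilon^{(j)}/j!$ has norm at most $C^jj^{-j/\rho}$ in $L^2(dw/f_X)$. Expand $f_\varepsilon(w-u)$ in powers of $u$, integrate against $\sigma$, and apply Minkowski's inequality. Whenever the right side of (5.11) is finite, the same bound justifies the termwise integration for almost every $w$.

In each part we construct a function $h$ and two members $P_+,P_-$ of $\mathcal P$ with regression functions $h,-h$. For both, the distribution of the sample will be within $o(1)$ in total variation of that under $P_0$. It suffices for this that the $\chi^2$ divergence of one observation be $o(1/n)$. Under $P_0$, an honest interval then contains both $h(0)$ and $-h(0)$ with probability at least $1-2\alpha-o(1)$. On that event $H_n'\ge|h(0)|$.

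**Proof of (a).** Let $k=\lceil(1+\zeta)k_n\rceil$, and take $\eta$ so small that $(1+\zeta)(1-\eta/\lambda)>1$. Fix an integer $J\ge2$ with $(1-1/J)^3\ge1-\zeta$. Put $d=(1-1/J)D_k/2$ and $\xi=-d$. By Lemma 3, $d\to0$.

*Step 1: a quadrature with a node at $\xi$.* We use the modified Jacobi matrix of Golub (1973). Write
$$up_j=a_{j+1}p_{j+1}+c_jp_j+a_jp_{j-1},\qquad a_j>0\ \ (j\ge1).$$
By (5.7), $\int u^2p^2d\mu\le4A_k^2\int p^2d\mu$ whenever $\deg p\le k$. Thus for $r\le k$, the tridiagonal matrix $(\int up_ip_j\,d\mu)_{0\le i,j<r}$ has norm, and hence entries, at most $2A_k$ in absolute value.

Take $r=k-1$ if $|p_{k-1}(\xi)|\le|p_{k-2}(\xi)|$, and $r=k$ otherwise. Consecutive orthogonal polynomials have no common zero, so $t=a_rp_r(\xi)/p_{r-1}(\xi)$ is well defined. In the first case $|t|\le2A_k$. In the second,
$$t=\xi-c_{k-1}-a_{k-1}p_{k-2}(\xi)/p_{k-1}(\xi),$$
so $|t|\le5A_k$. Add $t$ to the last diagonal entry of the $r\times r$ matrix, and call the result $\mathcal J$. Its eigenvalues, which we call nodes, lie in $[-7A_k,7A_k]$.

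Let $\mu'$ be the spectral measure of $\mathcal J$ at the first coordinate vector. It is a probability measure on the nodes. For $j\le2r-2$, the expansion of $(\mathcal J^j)_{00}$ involves neither the last diagonal entry nor the truncation. Hence $\mu'$ and $\mu$ have the same moments of order less than $N=2k-3$.

The first $r-1$ rows of $\mathcal J$ show that an eigenvector for the node $y$ is a multiple of $(p_j(y))_{j<r}$. By the choice of $t$, the point $\xi$ is a node. Orthogonality of eigenvectors gives $Q_r(y,y')=0$ for distinct nodes. Since $D_r\ge D_k$, (5.6) shows that, for large $k$, distinct nodes in $[-(4J+9)d,(4J+9)d]$ are more than $2d$ apart.

*Step 2: a regression function vanishing at the nodes.* Put $u_0=\xi$. Given $u_i$, let $u_{i+1}$ be the next node to the right if there is one less than $4d$ away, and let $u_{i+1}=u_i+2d$ otherwise. Do the same to the left. This gives points $u_{-J}<\cdots<u_{J+1}$ that include every node in their range. Their gaps $\Delta_i=u_{i+1}-u_i$ lie in $[2d,4d)$.

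Let $s=LdJ/(J+1)$, and let $s_{-i}=s_{i+1}=s(1-i/J)$ for $0\le i\le J$. On $[u_i,u_{i+1}]$ define
$$h(u)=(-1)^i\,\frac{(u-u_i)(u_{i+1}-u)\{s_i(u_{i+1}-u)+s_{i+1}(u-u_i)\}}{\Delta_i^2},$$
and let $h=0$ outside $[u_{-J},u_{J+1}]$. Then $h$ vanishes at every node. It is continuously differentiable, with $h'(u_i)=(-1)^is_i$.

On each piece $h''$ is linear. Its absolute values at the two ends are $|4s_i-2s_{i+1}|/\Delta_i$ and $|4s_{i+1}-2s_i|/\Delta_i$. Both are at most $s(1+1/J)/d=L$. Also $\sup|h|+\sup|h'|\to0$. Since $u_0=-d$ and $u_1\ge d$,
$$h(0)=\frac{s\,d\,u_1}{u_1+d}\ge\frac{sd}2\ge(1-\zeta)\frac L8D_k^2.$$

Let $P_\pm$ have design $\mu'$ and a response in $\{-1,1\}$ with conditional mean $\pm h(X^\circ)$. Both belong to $\mathcal P$ for large $n$. Under both, $Y$ is a random sign independent of $X$, because $h=0$ on the support of $\mu'$.

*Step 3: the divergence.* The $\chi^2$ divergence of one observation under $P_\pm$ from one under $P_0$ is $\int(\sigma*f_\varepsilon)^2/f_X$, with $\sigma=\mu'-\mu$. We have $\int\exp(|u|^{\tau'})\,d\mu<\infty$, and the nodes lie in $[-7A_k,7A_k]$. Hence $\int|u|^jd|\sigma|\le C^jj^{j/\tau'}$ for $j\ge N$. By (5.11), the divergence is at most
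$$\Big\{\sum_{j\ge N}C^jj^{-j(\lambda-\eta)}\Big\}^2\le C^kk^{-4k(\lambda-\eta)}=n^{-(1+\zeta)(1-\eta/\lambda)+o(1)}=o(1/n).$$
This proves (3.4).

For the last assertion of (a), convolve $\mu'$ with a centred normal distribution, keeping the conditional means $\pm h$. Let its variance tend to zero with $n$ fixed. The distribution of $(X,Y)$ then converges in total variation to the previous one, because $h$ is bounded and continuous and $\varepsilon$ has a density. Choose the variance so that the distance is at most $n^{-2}$. ∎

**Proof of (b).** Choose $r_0>0$ so that $f$ is positive and twice continuously differentiable on $[-r_0,r_0]$. Let $N$ be an even integer with $N\sim\rho\log n/\log\log n$. Put
$$h(u)=c_0N^{-2}(1-u^2/r_0^2)^{5/2}\,\mathrm{Ch}_{N+6}(u/r_0)/f(u),\qquad|u|\le r_0,$$
and $h=0$ elsewhere. For $|y|<1$,
$$|\mathrm{Ch}_j'(y)|\le j(1-y^2)^{-1/2},\qquad|\mathrm{Ch}_j''(y)|\le2j^2(1-y^2)^{-1}.$$
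Thus $h$ satisfies Condition 1 if $c_0$ is small. Moreover $\sup|h|\to0$ and $|h(0)|=c_0N^{-2}/f(0)$.

Substitute $u=r_0\cos\vartheta$. Then $\int u^jh\,d\mu$ is a multiple of
$$\int_0^\pi\cos^j\vartheta\,\sin^6\vartheta\,\cos((N+6)\vartheta)\,d\vartheta,$$
which vanishes for $j<N$.

Let $P_\pm$ have design $\mu$ and a response in $\{-1,1\}$ with conditional mean $\pm h(X^\circ)$. The $\chi^2$ divergence of one observation from that under $P_0$ is $\int(\sigma*f_\varepsilon)^2/f_X$, with $\sigma=h\mu$. By (5.11), it is at most $C^NN^{-2N/\rho}=n^{-2+o(1)}$. This proves (b). ∎
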